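# Provable Generalization of SGD-trained Neural Networks Beyond Halfspaces and Kernels in the Presence of Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-hidden-layer networks with a smooth activation, such as GELU, SiLU or softplus, trained on the cross-entropy loss by online stochastic gradient descent (SGD) with a constant step size. The features follow any isotropic log-concave distribution on $\mathbb R^d$, and the labels are arbitrary. We prove that a network of width $\mathrm{poly}(\log d,1/\varepsilon)$, after $d\cdot\mathrm{poly}(\log d,1/\varepsilon)$ samples, has loss within $\varepsilon$ of the best quadratic polynomial of bounded nuclear norm. Consequently, SGD agnostically learns all low-rank quadratic threshold functions, including XOR, with a sample complexity whose dependence on $d$ is optimal up to logarithms. The linearization of the same network fails on this class with any amount of data. No regularization, injected noise or staged training is used.

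## 1 Introduction

Neural networks trained by SGD tolerate corrupted labels, and they learn nonlinear rules from fewer samples than kernel methods need. Can they provably do both at once? At a random initialization, a relevant direction has overlap of order $d^{-1/2}$ with each neuron. An adversary who controls one percent of the labels can create gradients of constant size, which may move the neurons long before the signal becomes visible.

Frei, Cao and Gu (2021) showed that SGD-trained leaky ReLU networks reach error $\tilde O(\sqrt{\mathsf{OPT}_{\rm lin}})$ under isotropic log-concave features, where $\mathsf{OPT}_{\rm lin}$ is the error of the best halfspace. They asked whether a guarantee of this kind holds for a more expressive concept class, especially for finite-width networks that the neural tangent kernel (NTK) does not describe.

We answer this question affirmatively. Write an input as $x=(z,1)$ with $z\in\mathbb R^d$, so that every polynomial of degree at most two in $z$ has the form $q_A(x)=x^\top Ax$ with $A$ symmetric. Define
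$$\mathsf{OPT}_k:=\inf_{\operatorname{rank}A\le k}\ \mathbb P\big(y\ne\operatorname{sgn}q_A(x)\big).$$
Already for $k=2$, this class contains all halfspaces, all slabs and all XORs of two halfspaces. We show that the last iterate of online SGD has error $\tilde O(\mathsf{OPT}_k^{1/3})+\varepsilon$ after $d\cdot\mathrm{poly}(k,\log d,1/\varepsilon)$ steps. The exponent improves to $1/2$ for XOR and to $1$ under a hard margin.

The result can be read in two ways. As a statement about robustness, it says that no pattern of label corruption prevents SGD from finding the quadratic structure in the data. As a statement about implicit regularization, it says that unregularized SGD on a non-convex objective matches the guarantee of nuclear-norm regularized logistic regression.

### 1.1 Related Work

The NTK approach (Jacot et al., 2018) replaces a network by its linearization. It can accommodate label noise (Hu et al., 2020; Ji et al., 2021), but it inherits the limitations of kernels. For example, Wei et al. (2019) give a quadratic problem on which the NTK needs $\Omega(d^2)$ samples.

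Outside this regime, many analyses train the layers in separate stages or use a special first step (Damian et al., 2022; Shi et al., 2023). Analyses of unmodified gradient methods typically follow the trajectory for a specific distribution, with XOR as the standard test case (Frei, Chatterji and Bartlett, 2023; Glasgow, 2024; Taheri et al., 2024; Braun and Imaizumi, 2026).

A separate line of work shows that spare neurons create negative curvature at suboptimal stationary points (Haeffele and Vidal, 2015; Du and Lee, 2018; Bai and Lee, 2020). We use this idea too. Standard ways of exploiting such curvature rely on injected noise (Ge et al., 2015; Jin et al., 2017), on noise that is dispersed in all directions (Fang et al., 2019), or on periodically enlarged steps (Daneshmand et al., 2018).

## 2 Problem Description and Results

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$, and $\|g\|_p=(\mathbb E|g|^p)^{1/p}$ for a random variable $g$. Positive constants $C,c$ may change from line to line. They depend only on the activation and on the constant $U$ below.

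### 2.2 Problem Setup

Let $\mathcal D$ be a distribution over pairs $(x,y)$, with $x=(z,1)\in\mathbb R^{d+1}$ and $y\in\{\pm1\}$. For $W\in\mathbb R^{2m\times(d+1)}$ with rows $w_j$, the network is
$$f_x(W)=a\sum_{j=1}^m\sigma(\langle w_j,x\rangle)-a\sum_{j=m+1}^{2m}\sigma(\langle w_j,x\rangle).$$
As in Frei, Cao and Gu (2021), the outer weights $\pm a$ are fixed. We use the symmetric initialization
$$w_j^{(0)}=w_{j+m}^{(0)}=(g_j,0),\qquad g_1,\dots,g_m\overset{\rm i.i.d.}\sim\mathcal N(0,\nu^2I_d),$$
for which $f_x(W_0)=0$ (see, e.g., Bai and Lee, 2020).

With $\ell(t)=\log(1+e^{-t})$, put $\hat L(W)=\ell(yf_x(W))$ and $L(W)=\mathbb E\hat L(W)$. Online SGD iterates
$$W_{t+1}=W_t-\eta\nabla\hat L_t(W_t),$$
where $\hat L_t$ is the loss on one fresh sample. The classification error satisfies
$$\mathrm{err}(W):=\mathbb P(yf_x(W)\le0)\le L(W)/\log2 .$$

**Assumption 2.1.** The activation $\sigma$ is $C^3$, its second and third derivatives are bounded, and $\sigma''(0)=1$.

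Any positive value of $\sigma''(0)$ can be absorbed into $a$, so softplus, GELU and SiLU are covered.

**Assumption 2.2.** The density of $z$ is at most $U\pi$, where $\pi$ is an isotropic log-concave density.

This covers every isotropic log-concave distribution. It also covers such a distribution conditioned on an event of probability at least $1/U$, which allows hard margins. Nothing is assumed about $y$. We use Assumption 2.2 through the following lemma, proved in Appendix B.

**Lemma 2.3.** Let $q=q_A\neq0$, $p\ge2$ and $\gamma>0$.

- (a) $\|q\|_p\le Cp^2\|q\|_2$, and $\|Bx\|_p\le Cp|B|$ for every matrix $B$.
- (b) $\mathbb P(|q|\le\gamma\|q\|_2)\le C\sqrt\gamma$.
- (c) If $\operatorname{rank}A\le k$, then $\|A\|\le Ck^2\|q\|_2$.

### 2.3 Main Results

**Theorem 2.4.** Suppose Assumptions 2.1 and 2.2 hold. Let $\varepsilon\in(0,1)$, and let $N\ge C\varepsilon^{-4}$ be an integer. Choose
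$$N^{41}\le m\le \frac d{16},\qquad a\ge m^8,\qquad \nu^2=\frac1{N^4ad},\qquad e^{-N}\le\eta\le\frac1{a^{101}d},$$
and run online SGD for $T=\lceil N^{36}/(a\eta)\rceil$ steps. With probability at least $1-1/N$,
$$L(W_T)\le\mathbb E\,\ell\big(y\,q_A(x)\big)+\varepsilon\,(1+\|A\|_*)\qquad\text{for all symmetric }A.$$

In particular, take $N=\lceil C\varepsilon^{-4}+2\log d\rceil$, the smallest allowed $m$ and $a$, and the largest allowed $\eta$. Then the width and the outer weights are $\mathrm{poly}(\log d,1/\varepsilon)$, and
$$T=d\cdot\mathrm{poly}(\log d,1/\varepsilon).$$
If $d<16m$, one first appends independent Gaussian coordinates to $z$. The exponents are very large; we chose them to make the proof easy to check.

We pass from loss to classification error as in the soft-margin argument of Frei, Cao and Gu (2021).

**Corollary 2.5.** Suppose the conclusion of Theorem 2.4 holds. Let $q=q_A$ have rank at most $k$ and $\|q\|_2=1$. Put
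$$\mathsf{OPT}=\mathbb P(y\ne\operatorname{sgn}q),\qquad \delta=\mathsf{OPT}\log^2(e/\mathsf{OPT})+k^3\varepsilon,$$
and assume $\delta\le1$.

1. In all cases, $\mathrm{err}(W_T)\le C\delta^{1/3}$.
2. If $q$ is proportional to $\langle u,z\rangle\langle v,z\rangle$ with $u,v$ orthonormal, then $\mathrm{err}(W_T)\le C\sqrt{\delta\log(e/\delta)}$.
3. If $|q|\ge\gamma_0$ almost surely, then $\mathrm{err}(W_T)\le C\gamma_0^{-1}\delta\log(e/\delta)$.

*Proof.* For $s\ge1$ we have $\ell(syq)\le e^{-s|q|}+s|q|\mathbb 1(yq<0)$. Hölder's inequality with $p=\log(e^2/\mathsf{OPT})$ and Lemma 2.3(a) give
$$\mathbb E\big[|q|\mathbb 1(yq<0)\big]\le C\,\mathsf{OPT}\log^2(e/\mathsf{OPT}).$$
Lemma 2.3(c) gives $\|A\|_*\le Ck^3$. Applying the theorem to $sA$, we get
$$\mathrm{err}(W_T)\le C\big(\mathbb Ee^{-s|q|}+s\delta\big).$$
By Lemma 2.3(b), $\mathbb Ee^{-s|q|}\le Cs^{-1/2}$, and $s=\delta^{-2/3}$ proves the first claim.

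In the second case, the pair $(\langle u,z\rangle,\langle v,z\rangle)$ has bounded density (Lovász and Vempala, 2007, Theorem 5.14). It lies outside $[-1/\gamma,1/\gamma]^2$ with probability at most $C\gamma^2$. Computing the area under a hyperbola gives $\mathbb P(|q|\le\gamma)\le C\gamma\log(e/\gamma)$ for $\gamma\le1$. Hence $\mathbb Ee^{-s|q|}\le C\log(es)/s$, and we take $s^2=\log(e/\delta)/\delta$.

In the third case, take $s=\log(e/\delta)/\gamma_0$. ∎

The linearized network cannot account for this behavior.

**Proposition 2.6.** Let $z\sim\mathcal N(0,I_d)$ and $y=\operatorname{sgn}(z_1z_2)$. Then
$$\mathbb E_{W_0}\inf_h\ \mathbb P\big(y\,\langle\nabla f_x(W_0),h\rangle\le0\big)\ge\tfrac14-C\sqrt{m/d}.$$

*Proof.* Project $e_1,e_2$ onto the orthogonal complement of $g_1,\dots,g_m$ and orthonormalize. This gives $u_1,u_2$ with $\mathbb E|u_i-e_i|\le C\sqrt{m/d}$. So $y$ differs from $y'=\operatorname{sgn}(\langle u_1,z\rangle\langle u_2,z\rangle)$ with probability at most $C\sqrt{m/d}$.

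The linearized network is affine on every plane parallel to $u_1,u_2$. An affine function misclassifies $y'$ on at least one of the four points obtained by reflecting along $u_1$ and $u_2$. These reflections preserve the Gaussian measure. ∎

Other kernels need $\Omega(d^2)$ samples even to correlate with these labels, by a standard dimension argument (Kamath et al., 2020). Indeed, the functions $\operatorname{sgn}(z_iz_j)$, $i<j$, are orthonormal. Their projections onto the span of $n$ functions chosen without the labels have average squared norm at most $n/\binom d2$.

### 2.4 Comparisons with Related Work

Frei, Cao and Gu (2021) analyze the same algorithm and loss. Their theorem allows any width and initialization, but compares only with halfspaces. We prescribe the scaling, use a smooth activation, and compare with a nonlinear class.

Frei, Chatterji and Bartlett (2023) allow label noise in an XOR of four well-separated clusters. Glasgow (2024) obtains $d\,\mathrm{polylog}(d)$ samples for noiseless Boolean XOR. Braun and Imaizumi (2026) treat noiseless Gaussian XOR and reach loss $O(1/\sqrt{\log\log d})$. The last two works train both layers of a ReLU network, which we do not. Our result covers an entire concept class, every isotropic log-concave marginal and arbitrary labels, with polynomial dependence on $1/\varepsilon$.

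Bai and Lee (2020) is closest in mechanism. They also couple a network to its second-order Taylor expansion, and they handle some polynomials of higher degree. They require width polynomial in $d$, random sign flips of the weights, an explicit regularizer and a saddle-escaping algorithm such as noisy SGD. We need none of these.

Specialized algorithms can learn polynomial threshold functions robustly, with better error exponents under Gaussian features (Diakonikolas et al., 2018, 2024). Our contribution concerns what SGD achieves unaided.

Finally, degree two appears to be the limit for nearly linear sample complexity. The cubic threshold $\operatorname{sgn}(t^3-(2\log2)t)$ has vanishing Hermite coefficients of degrees one and two. Statistical query and low-degree algorithms therefore need about $d^{3/2}$ samples to find its hidden direction (Damian et al., 2024).

## 3 Proof of the Main Results

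Since the labels are arbitrary, we make no attempt to describe the trajectory. Define the residual $\rho=-y\,\ell'(yf_x(W))$, and let
$$G(W)=\mathbb E[\rho\,xx^\top],\qquad Q(W)=\mathbb E[\rho\,f_x(W)].$$
Convexity of $\ell$ gives, for every symmetric $A$,
$$L(W)\le\mathbb E\,\ell(yq_A)+\|G(W)\|\,\|A\|_*-Q(W).\tag{3.1}$$
We will find an iterate at which $\|G\|$ is small and $Q$ is almost nonnegative.

The main step is to show that SGD quickly leaves nearly stationary points at which $\|G\|$ is large. Negative curvature at such a point comes from a direction of the initialization that training has not yet disturbed. This direction exists only if the width exceeds the total training time $\eta T$. So the progress made in each escape must not depend on $m$ or $a$, even though the smoothness constants grow with both.

**Rescaling.** From now on, $W$ denotes $\sqrt a$ times the original weights, and $\eta$ denotes $a$ times the original step size. This leaves the algorithm unchanged. Put $\psi(t)=a\sigma(t/\sqrt a)$ and $S=\operatorname{diag}(I_m,-I_m)$. Then
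$$f_x(W)=\sum_jS_{jj}\,\psi(\langle w_j,x\rangle),\qquad\psi''(0)=1,\quad|\psi''|\le C,\quad|\psi'''|\le C/\sqrt a\le Cm^{-4}.$$
Set
$$\alpha=N^{-2},\qquad\kappa=N^{-3},\qquad r=N^{-13},\qquad M=a^4 .$$
Then $e^{-N}\le\eta\le M^{-25}/d$ and $N^{36}\le\eta T\le N^{36}+1$. Throughout, $N$ exceeds a sufficiently large constant.

The matrix $W_0$ consists of two copies of a matrix $\Gamma$ whose first $d$ columns have independent $\mathcal N(0,\alpha^2/d)$ entries. Since $m\le d/16$, all $m$ singular values of $\Gamma$ lie in $[\alpha/2,2\alpha]$ with probability at least $1-2e^{-d/32}$. We condition on such a $\Gamma$.

**Derivatives.** Let $\Omega=1+|\psi'(Wx)|\le C(\sqrt{am}+|Wx|)$. For directions $h_1,\dots,h_i$ in weight space and $i\le3$, the chain rule gives
$$|D^i\hat L[h_1,\dots,h_i]|\le C\Omega^i\prod_{l\le i}|h_lx|.\tag{3.2}$$
For $i=2,3$, the same bound holds for $D^if$ without the factor $\Omega^i$. Writing $\ell''$ for $\ell''(yf_x(W))$, we have
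$$D^2L[h,h]=\mathbb E\big[\ell''\,Df[h]^2\big]-\mathbb E\big[\rho\,D^2f[h,h]\big].\tag{3.3}$$
Fix a constant $b\ge2$ such that the last term is always at most $(b-1)|h|^2$ in absolute value.

Let $\widetilde W=W+\psi'(0)\mathbf 1e_{d+1}^\top$. If $|W|^2\le m$, then Taylor's theorem and Lemma 2.3(a) give
$$\begin{aligned}
&\big\|Df[h]-x^\top\widetilde W^\top Sh\,x\big\|_3\le Cm^{-3}|h|,\qquad |\nabla L+S\widetilde WG|\le Cm^{-3},\\
&\big|\mathbb E[\rho\,D^2f[h,h]]-\operatorname{tr}(h^\top ShG)\big|\le Cm^{-3}|h|^2 .
\end{aligned}\tag{3.4}$$

Our first lemma says that SGD is nearly a descent method.

**Lemma 3.1.** With probability at least $1-1/M$, for all $0\le s\le t\le2T$,
$$L(W_t)+\eta\sum_{i=s}^{t-1}|\nabla L(W_i)|^2\le L(W_s)+\frac1m,\qquad\Big|W_t-W_s+\eta\sum_{i=s}^{t-1}\nabla L(W_i)\Big|\le\frac1m,\tag{3.5}$$
and moreover
$$\eta\sum_{i<2T}|\nabla L(W_i)|^2\le1,\qquad|W_t-W_0|^2\le3N^{36},\qquad\eta\sum_{i<T}Q(W_i)\ge-1.\tag{3.6}$$

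*Proof.* Stop the process when $|W_t|^2$ first exceeds $m$. Write $\xi_t=\nabla\hat L_t(W_t)$ and $\bar\xi_t=\nabla L(W_t)$. Before stopping, (3.2) gives $|\bar\xi_t|^2\le Cam$ and the conditional moment bound $\mathbb E_t|\xi_t|^4\le C(amd)^2$. It also gives $\|\nabla^2L(W)\|\le C(am+|W|^2)$ everywhere. Hence
$$L(W_{t+1})\le L(W_t)-\eta\langle\bar\xi_t,\xi_t\rangle+\mathcal R_t,\qquad\mathcal R_t=C\eta^2(am+\eta^2|\xi_t|^2)|\xi_t|^2 .$$

Let $\Pi$ be the orthogonal projection that replaces rows $w_j$ and $w_{j+m}$ by $(w_j-w_{j+m})/2$ and its negative. Consider the three stopped martingales with increments
$$\eta(\xi_t-\bar\xi_t),\qquad\eta\langle\bar\xi_t,\xi_t-\bar\xi_t\rangle,\qquad\eta\langle\Pi W_t,\xi_t-\bar\xi_t\rangle .$$
Their second moments at time $2T$, and the expectation of the stopped sum $\sum_t\mathcal R_t$, are at most $CT\eta^2(am)^2d\le M^{-23}$. By the inequalities of Doob and Markov, all four processes stay below $1/(4m)$ in norm with probability at least $1-1/M$.

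On this event, (3.5) holds up to and including the stopping time. Since $L(W_0)=\log2$, the first bound in (3.6) follows, and the second follows by Cauchy–Schwarz. As $|W_0|^2\le8m\alpha^2$, we get $|W_t|^2<m$, so the process is never stopped.

For the last bound, observe that $Df[\Pi W]$ is the trapezoid-rule approximation of
$$f_x(W)=\sum_{j\le m}\int_{\langle w_{j+m},x\rangle}^{\langle w_j,x\rangle}\psi'(t)\,dt .$$
Therefore $|Q(W)+\langle\nabla L(W),\Pi W\rangle|\le C|W|^3/\sqrt a\le Cm^{-5/2}$. Since $\Pi W_0=0$,
$$0\le\tfrac12|\Pi W_T|^2\le-\eta\sum_{t<T}\langle\Pi W_t,\bar\xi_t\rangle+\frac1m\le\eta\sum_{t<T}Q(W_t)+1.\qquad∎$$

The next lemma is the main technical tool. Its escape time and escape probability do not depend on the smoothness bound $M$, and it permits a step size proportional to $1/d$.

**Lemma 3.2.** Let $\hat L$ be a random $C^3$ function on $\mathbb R^n$, and let $L=\mathbb E\hat L$, with derivatives commuting with the expectation. Let $N$ be large in terms of $b$, let $M\ge N$ and $\kappa=N^{-3}$, and suppose
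$$\max(n,M^{25}d)\le1/\eta\le e^N .$$
Fix $w_0$, and put $H=\nabla^2L(w_0)$, $\lambda=-\lambda_{\min}(H)$ and $K=H+bI$. Let $\mathcal B$ be a convex set that contains $w_0$ and lies in the unit ball around $w_0$. Assume the following.

- **(H1)** We have $1/N\le\lambda\le b-1$, and on $\mathcal B$,
$$(1-\kappa)K\preceq\nabla^2L+bI\preceq(1+\kappa)K.$$
- **(H2)** On $\mathcal B$, for every unit vector $u$, we have $\|\nabla^2L\|\le M$, $|\nabla^3L[u,u]|\le M$, and
$$\mathbb E|\nabla\hat L|^2,\quad \mathbb E|\nabla^2\hat L\,u|^2,\quad \mathbb E|\nabla^3\hat L[u,u]|^2,\quad \big(\mathbb E\|\nabla^2\hat L\|^{2N}\big)^{1/(2N)}\ \le Md .$$
- **(H3)** There is a unit vector $h$ with $\langle h,Hh\rangle\le-\lambda+\kappa$ such that every unit vector $Y$ with $|Y-h|\le1/10$ satisfies
$$\mathbb P\big(|\langle Y,\nabla\hat L(w_0)\rangle|\ge1/M\big)\ge1/N .$$

Then SGD started at $w_0$ leaves $\mathcal B$ within $11N^2/\eta$ steps with probability at least $1/(4N)$.

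The proof is in Appendix A. Condition (H3) is a small-ball version of the correlated negative curvature condition of Daneshmand et al. (2018). We now show that no choice of labels can violate it.

Call $W$ *unstable* if
$$|W-W_0|^2\le3N^{36},\qquad|\nabla L(W)|\le r,\qquad\|G(W)\|\ge2/N,\qquad\mathbb E\,\ell''\ge2/N .$$
For such $W$, put $K=\nabla^2L(W)+bI\succeq I$ and $|h|_K^2=\langle h,Kh\rangle$, and define
$$\mathcal B(W)=\{W':|W'-W|_K\le r\}.$$

**Lemma 3.3.** If $W$ is unstable, then the hypotheses of Lemma 3.2 hold with $w_0=W$ and $\mathcal B=\mathcal B(W)$.

*Proof.* Here $n=2m(d+1)\le1/\eta$. Every $W'\in\mathcal B$ has $|W'|^2\le m$, so $\|\Omega\|_p\le Cp\sqrt{am}$. By (3.2) and Hölder's inequality, (H2) holds with $C(am)^3+CN^4am$ in place of $M$, and this number is at most $M$.

Since $\ell''\le1/4$ and $\mathbb E\ell''\ge2/N$, at the point $W$ we have
$$\mathbb P(\ell''\ge1/N)\ge4/N.\tag{3.7}$$

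*Step 1: the Hessian is stable on $\mathcal B$.* Fix a direction $h$, and let $q=x^\top\widetilde W^\top Shx$. By (3.7) and Lemma 2.3(b), with probability at least $3/N$ we have both $\ell''\ge1/N$ and $|q|\ge cN^{-2}\|q\|_2$. Together with (3.3) and (3.4), this gives
$$cN^{-6}\|q\|_2^2\le\mathbb E[\ell''q^2]\le C|h|_K^2 .$$
Lemma 2.3(a) and (3.4) now yield $\|Df[h]\|_3\le CN^3|h|_K$ at $W$. Moving to $W'$ changes $Df[h]$ by at most $C|(W'-W)x|\,|hx|$, so the same bound holds throughout $\mathcal B$. Using the chain rule and the bounds on $D^2f$ and $D^3f$, we obtain on $\mathcal B$
$$|D^3L[h,h,h']|\le CN^9\,|h|_K^2\,|h'|_K .$$
This is a self-concordance estimate, in the spirit of Bach (2010). Integrating it along the segment from $W$ to $W'$ proves the matrix inequalities in (H1), because $CN^9r\le\kappa$.

*Step 2: a direction of almost the most negative curvature.* Let $\lambda_0=\|G\|$, and take a unit vector $v$ with $Gv=\pm\lambda_0v$. We treat the plus sign. For the minus sign, exchange the two halves of the network in the definition of $e$ below. By (3.4),
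$$|\widetilde Wv|=|S\widetilde WGv|/\lambda_0\le N(r+Cm^{-3})\le\alpha/100.\tag{3.8}$$

The matrix $\widetilde W-W_0$ is the sum of a rank-one matrix and a matrix of squared Frobenius norm at most $3N^{36}$. Truncating the singular value decomposition of the latter, we write
$$\widetilde W=W_0+D_1+D_2,\qquad\|D_2\|\le\alpha/100,\qquad\operatorname{rank}D_1\le1+3\cdot10^4N^{40}<m/2 .$$
The row space of $\Gamma$ has dimension $m$. It therefore contains a unit vector $u$ with
$$D_1u=0,\qquad D_1^\top(\Gamma u,0)=0 .$$
Define $e=(\Gamma u,0)/|\Gamma u|\in\mathbb R^{2m}$ and $h=ev^\top$. Then $|\widetilde W^\top e|\le3\alpha$, so $\|Df[h]\|_2\le C\alpha$ by (3.4). Also $\operatorname{tr}(h^\top ShG)=\lambda_0$. Equations (3.3) and (3.4) give
$$-\lambda_0-Cm^{-3}\le-\lambda\le\langle h,Hh\rangle\le-\lambda_0+C\alpha^2 .$$
Hence $\lambda\ge1/N$ and $\langle h,Hh\rangle\le-\lambda+\kappa$. The bound $\lambda\le b-1$ holds by the choice of $b$.

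*Step 3: the gradient noise reaches this direction.* Let $Y$ have unit norm with $|Y-h|\le1/10$. Let $A$ be the symmetric part of $\widetilde W^\top SY$, which has rank at most $4m$. We have
$$2u^\top Av=\big\langle Y,\ S\widetilde Wu\,v^\top+S\widetilde Wv\,u^\top\big\rangle,\qquad S\widetilde Wu=(\Gamma u,-\Gamma u)+SD_2u .$$
Using (3.8), we get
$$2\|A\|\ge|\Gamma u|\,(1-\sqrt2/10)-\alpha/50\ge\alpha/3 .$$
Lemma 2.3(c) gives $\|q_A\|_2\ge c\alpha/m^2$. By Lemma 2.3(b), (3.4) and Chebyshev's inequality, each of the bounds
$$|q_A|\ge c\alpha/(mN)^2,\qquad|Df[Y]-q_A|\le C\sqrt N\,m^{-3}$$
fails with probability at most $1/N$. The second right-hand side is less than half of the first, because $m\ge N^{41}$. Finally, $|\rho|\ge\ell''$. So (3.7) shows that, with probability at least $2/N$,
$$|\langle Y,\nabla\hat L(W)\rangle|=|\rho|\,|Df[Y]|\ge c\alpha/(m^2N^3)\ge1/M.\qquad∎$$

Each escape uses a definite part of the gradient budget in (3.6). This limits the time spent at unstable points.

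**Lemma 3.4.** With probability at least $1-1/M-e^{-N}$, the conclusions of Lemma 3.1 hold and $W_t$ is unstable for at most $11N^{33}/\eta$ times $t<T$.

*Proof.* Whenever the iterate is unstable and no trial is in progress, begin a *trial* of $\lfloor11N^2/\eta\rfloor$ steps. A trial begun at time $s$ *succeeds* if the iterates leave $\mathcal B(W_s)$ during it. Count trials that never begin as successes. By Lemmas 3.2 and 3.3, each trial succeeds with conditional probability at least $1/(4N)$. By a Chernoff bound, at least $N^{30}/8$ of the first $N^{31}$ trials succeed, except with probability $e^{-N}$.

Work on the event of Lemma 3.1. Consider a trial that begins at $s<T$ and exits at time $t$, and put $\Delta=W_t-W_s$. The function
$$\Delta'\mapsto L(W_s+\Delta')-L(W_s)-\langle\nabla L(W_s),\Delta'\rangle+\tfrac b2|\Delta'|^2$$
is globally convex and vanishes at zero. By (H1), it is at least $r^2/4$ when $|\Delta'|_K=r$, and hence also when $|\Delta'|_K\ge r$. With (3.5), this gives
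$$r^2/4\le1/m+r|\Delta|+\tfrac b2|\Delta|^2,$$
so $|\Delta|\ge cr$. The second part of (3.5) and Cauchy–Schwarz then yield
$$\eta\sum_{i=s}^{t-1}|\nabla L(W_i)|^2\ge cr^2/N^2\ge N^{-29}.$$
By (3.6), at most $N^{29}$ trials that begin before $T$ can succeed. Therefore fewer than $N^{31}$ trials begin before $T$, and these cover all the unstable times. ∎

**Proof of Theorem 2.4.** Work on the event of Lemma 3.4. Together with the event on $\Gamma$, it has probability at least $1-1/N$.

Since $-t\ell'(t)\le1$ for all $t$, we always have $Q\le1$. The last bound in (3.6) then implies that $Q(W_t)\ge-1/N$ for at least $T/(3N)\ge N^{35}/(3\eta)$ times $t<T$. At most $N^{26}/\eta$ times have $|\nabla L(W_t)|>r$, and at most $11N^{33}/\eta$ are unstable. Hence there is a time $t^*<T$ at which $Q\ge-1/N$ and
$$\text{either}\quad\|G\|<2/N\quad\text{or}\quad\mathbb E\,\ell''<2/N .$$

In the second case, we use the identity $-\ell'(t)=e^{-t/2}\sqrt{\ell''(t)}$. It implies $-(1+t)\ell'(t)\le2\sqrt{\ell''(t)}$ for all real $t$. Therefore
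$$\mathbb E|\rho|\le2\sqrt{\mathbb E\ell''}-Q\le4/\sqrt N .$$
Since $|\rho|\le1$, Cauchy–Schwarz and Lemma 2.3(a) give $\|G\|\le C(\mathbb E|\rho|)^{1/2}\le CN^{-1/4}$.

In both cases $\|G(W_{t^*})\|\le\varepsilon$. By (3.5) and (3.1),
$$L(W_T)\le L(W_{t^*})+\frac1m\le\mathbb E\,\ell(yq_A)+\varepsilon\|A\|_*+\frac1N+\frac1m ,$$
and the last two terms sum to at most $\varepsilon$. ∎

## 4 Discussion

Plain SGD on a small one-hidden-layer network learns a nonlinear concept class under adversarial label noise, from a number of samples nearly linear in the dimension. Overparameterization and sampling noise play separate roles in the proof. The width keeps a direction of negative curvature available, and the noise of a single example is enough to begin an escape along it.

The result has limits. The large outer weights keep the network close to its second-order Taylor expansion, and the argument does not cover ReLU activations or arbitrary initializations. Anti-concentration excludes discrete features. It remains open whether SGD attains error $O(\mathsf{OPT}_k)$ for this class, and whether a similar theorem holds for intersections of halfspaces.

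## Appendix A Proof of Lemma 3.2

We compare two runs of SGD that share their samples, as in Jin et al. (2017) and Fang et al. (2019). Here the runs differ by one extra sample. That perturbation has norm about $\eta\sqrt d$, but its component along $h$ is only about $\eta$. To show that nonlinear effects cannot cancel this component, we prove that a perturbation which once grows quickly must keep growing. The argument is a version of the log-convexity method of Agmon and Nirenberg (1967). We apply it to $K^{-1}$, so that the large eigenvalues of $K$ cost nothing.

In this appendix, constants depend only on $b$, and $t_2=\lfloor10N^2/\eta\rfloor$.

**Lemma A.1.** In the setting of Lemma 3.2, let $\hat A_0,\hat A_1,\dots$ be random symmetric matrices. Let $\mathbb E_t$ denote expectation given the history before step $t$, and put $A_t=\mathbb E_t\hat A_t$. Suppose
$$(1-\kappa)K\preceq A_t+bI\preceq(1+\kappa)K,\qquad\|A_t\|\le M,\tag{A.1}$$
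and also $\mathbb E_t\hat A_t^2\preceq Md\,I$ and $\mathbb E_t\|\hat A_t\|^{2N}\le(Md)^{2N}$. Let
$$\Phi_t=(I-\eta\hat A_{t-1})\cdots(I-\eta\hat A_0).$$
With probability at least $1-M^{-2}$, the following hold for all $s\le t\le t_2$ and all vectors $u$.

- (a) $\|\Phi_t\|\le e^{\lambda\eta t+C/N}$.
- (b) $|\Phi_th|\ge e^{\lambda\eta t-C/N}$.
- (c) If $|\Phi_su|>3e^{\lambda\eta s/2}|u|$, then $|\Phi_tu|\ge c\,e^{\lambda\eta(t-s)/2}|\Phi_su|$.

*Proof.* Divide time into blocks of $k=\lfloor M^{-7}/\eta\rfloor$ steps, and let $\theta=k\eta\in[M^{-7}/2,M^{-7}]$. At most $11N^2/\theta$ blocks cover $[0,t_2]$.

*Step 1: products over one block.* By Markov's inequality, $\|\hat A_t\|>eMd$ has conditional probability at most $e^{-2N}\le\eta^2$. Replace $\hat A_t$ by zero when this happens. With probability at least $1-11N^2\eta$, no replacement occurs. Let $A_t'$ be the conditional mean of the truncated matrix and $X_t$ its centered version. Then
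$$\|A_t'-A_t\|\le\eta\sqrt{Md}\le M^{-24},\qquad\|X_t\|\le6Md,\qquad\mathbb E_tX_t^2\preceq Md\,I .$$
Indexing from the start of a block, the partial products satisfy
$$\Psi_j=I-\eta\sum_{i<j}A_i'\Psi_i-\eta\sum_{i<j}X_i\Psi_i .\tag{A.2}$$

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). If an $n\times n$ martingale starting at zero has increments of norm at most $R$, and its row and column predictable quadratic variations have norm at most $v$, then its norm ever reaches $\gamma$ with probability at most
$$2n\exp\Big(-\frac{\gamma^2}{2v+2R\gamma/3}\Big).$$
Apply this to the last term of (A.2), stopped when $\|\Psi_i\|$ first exceeds $2$. We may take $R=12M^{-24}$ and $v=4M^{-31}$. So that term stays below $M^{-14}$ except with probability $2ne^{-M^3/16}$. On this event $\|\Psi_j-I\|\le3M\theta$, and no stopping occurs. Substituting back into (A.2) gives
$$\Psi_k=I-\theta\bar A+E,\qquad\|E\|\le CM^2\theta^2,\tag{A.3}$$
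where $\bar A$, the average of the $A_t$ over the block, satisfies (A.1).

Since $n\le e^N$, these bounds hold for all blocks with probability at least $1-M^{-2}$. The rest of the proof is deterministic. Summed over all blocks, the terms $M^2\theta^2$ total at most $C\kappa$, and the terms $\kappa\theta$ total at most $11/N$. Within a block, norms change by a factor $1+O(M\theta)$.

As $\bar A\succeq-(\lambda+b\kappa)I$ and $\theta\|\bar A\|\le1$, part (a) follows from (A.3).

*Step 2: an almost monotone quantity.* Let $u_i=\Phi_{ik}u$ for some $u\neq0$, and let $\bar u_i=u_i/|u_i|$. Define
$$R_i=\langle\bar u_i,K^{-1}\bar u_i\rangle\le\frac1{b-\lambda}\le1,\qquad V_i=R_i\langle\bar u_i,K\bar u_i\rangle-1\ge0 .$$
Write $\bar A+bI=K+K^{1/2}FK^{1/2}$ with $\|F\|\le\kappa$. The vector $p_i=(K^{-1}-R_i)\bar u_i$ is orthogonal to $\bar u_i$, and direct calculation gives
$$\langle p_i,K\bar u_i\rangle=-V_i,\qquad|K^{1/2}p_i|^2=R_iV_i,\qquad|K^{1/2}\bar u_i|^2=(1+V_i)/R_i .$$
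Expanding with (A.3), we find
$$\begin{aligned}R_{i+1}-R_i&=-2\theta\langle p_i,(\bar A+bI)\bar u_i\rangle+O(M^2\theta^2)\\&\ge2\theta\Big(V_i-\kappa\sqrt{V_i(1+V_i)}\Big)-CM^2\theta^2\\&\ge\theta V_i-2\theta\kappa^2-CM^2\theta^2 .\end{aligned}$$
Hence, for $i\le j$,
$$R_j\ge R_i+\theta\sum_{l=i}^{j-1}V_l-C\kappa.\tag{A.4}$$
Similarly, for some $\vartheta_i\in[-1,1]$,
$$\log\frac{|u_{i+1}|}{|u_i|}=\theta\Big(b-(1+\vartheta_i\kappa)\frac{1+V_i}{R_i}\Big)+O(M^2\theta^2).\tag{A.5}$$

For (b), take $u=h$. Then $R_0\ge1/\langle h,Kh\rangle\ge1/(b-\lambda+\kappa)$. By (A.4), every $R_i$ equals $1/(b-\lambda)+O(\kappa)$, and $\theta\sum_iV_i\le C\kappa$. Summing (A.5) proves (b).

For (c), let $j$ be the block containing $s$, so that $|u_j|>2e^{\lambda j\theta/2}|u|$. If $R_i<1/(b-\lambda/2)$ for all $i<j$, then (A.5) contradicts this inequality. So (A.4) gives $R_l\ge1/(b-\lambda/2)-C\kappa$ for all $l\ge j$. For these $l$, the right side of (A.5) is at least
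$$\theta(\lambda/2-C\kappa-CV_l)-CM^2\theta^2 .$$
Since $\theta\sum_lV_l\le2$ by (A.4), summing proves (c). ∎

**Proof of Lemma 3.2.** Let $(w_t)$ be SGD started at $w_0$. Let $\xi=\nabla\hat L(w_0)$ come from an independent extra sample. Let $(w_t')$ be SGD started at $w_0-\eta\xi$, using the same samples as $(w_t)$. Put $\Delta_t=w_t'-w_t$.

Call the pair *stuck* if both runs lie in $\mathcal B$ for all $t\le t_2$. The sequence $(w_0,w_0',w_1',\dots)$ is itself a run of SGD from $w_0$. So it suffices to show that the pair is not stuck with probability at least $1/(2N)$.

We apply Lemma A.1 to two sequences:
$$\nabla^2\hat L_t(w_t)\qquad\text{and}\qquad\int_0^1\nabla^2\hat L_t(w_t+s\Delta_t)\,ds .$$
The first is replaced by $H$ once $w_t$ has left $\mathcal B$, and the second once either run has left. The hypotheses follow from (H1), (H2), the convexity of $\mathcal B$ and Jensen's inequality. Call the products $\Phi_t$ and $\Phi_t'$. The first is independent of $\xi$. If the pair is stuck, then $\Delta_t=\Phi_t'\Delta_0$.

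Set $t_1=\lceil2N/(\lambda\eta)\rceil$, $\Lambda=e^{\lambda\eta t_1}\ge\eta^{-2}$ and $\Phi=\Phi_{t_1}$.

*Step 1: the linear response is large.* Suppose (a) and (b) hold for $\Phi$. The unit vector $Y=\Phi^\top\Phi h/|\Phi^\top\Phi h|$ satisfies
$$\langle Y,h\rangle\ge|\Phi h|/\|\Phi\|\ge1-C/N,$$
so $|Y-h|\le1/10$. Moreover,
$$|\Phi\xi|\ge\frac{|\langle\Phi\xi,\Phi h\rangle|}{|\Phi h|}\ge|\langle\xi,Y\rangle|\,|\Phi h| .$$
Since $Y$ is independent of $\xi$, condition (H3) applies. Together with Markov's inequality for $|\xi|^2$, it shows that with probability at least $1/N-CM^{-2}$,
$$|\Phi\Delta_0|\ge\frac{\eta\Lambda}{2M},\qquad\frac\eta M\le|\Delta_0|\le\eta\sqrt{M^3d}.\tag{A.6}$$

*Step 2: stuck runs separate slowly.* Suppose that the pair is stuck, that (A.6) holds, and that (c) holds for $\Phi'$. Then
$$|\Delta_t|\le3e^{\lambda\eta t/2}|\Delta_0|\qquad\text{for all }t\le t_1.\tag{A.7}$$
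Otherwise, since $\eta(t_2-t_1)\ge7N^2$ and $\eta/M\ge e^{-2N}$, part (c) would give $|\Delta_{t_2}|\ge ce^{3N}e^{-2N}>2$. This exceeds the diameter of $\mathcal B$.

*Step 3: slow separation makes the linearization accurate.* Let $\tau$ be the first time at which either run is outside $\mathcal B$ or the inequality in (A.7) fails. Put $Z_t=\Delta_t-\Phi_t\Delta_0$. For $t<\tau$,
$$Z_{t+1}=\big(I-\eta\nabla^2\hat L_t(w_t)\big)Z_t-\eta\hat r_t,$$
where $\hat r_t$ is a second-order Taylor remainder. By (H2),
$$|\mathbb E_t\hat r_t|\le M|\Delta_t|^2,\qquad\mathbb E_t|\hat r_t|^2\le Md\,|\Delta_t|^4 .$$
Splitting into squared mean and variance, we obtain
$$\begin{aligned}\mathbb E_t|Z_{t+1}|^2&\le\Big((1+\eta\lambda+\eta b\kappa)|Z_t|+\eta M|\Delta_t|^2\Big)^2+2\eta^2Md\big(|Z_t|^2+|\Delta_t|^4\big)\\&\le(1+2\eta\lambda+C\eta\kappa)|Z_t|^2+3\eta M^5|\Delta_t|^4 .\end{aligned}$$
The second line uses $(s+s')^2\le(1+\eta\kappa)s^2+(1+1/(\eta\kappa))s'^2$. For $t<\tau$ we have $|\Delta_t|^4\le81e^{2\lambda\eta t}|\Delta_0|^4$. Iterating from $Z_0=0$ gives
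$$\mathbb E\big[|Z_{t_1}|^2\,\mathbb 1(\tau\ge t_1)\ \big|\ \xi\big]\le CM^7\Lambda^2|\Delta_0|^4 .$$
So, except with probability $CM^{-3}$,
$$\tau\ge t_1\quad\Longrightarrow\quad|Z_{t_1}|\le M^5\Lambda|\Delta_0|^2.\tag{A.8}$$

*Step 4: conclusion.* With probability at least $1/N-CM^{-2}\ge1/(2N)$, we have (A.6), (A.8) and part (c) for $\Phi'$. If the pair were also stuck, then (A.7) would hold, and
$$\frac{\eta\Lambda}{2M}\le|\Delta_{t_1}|+|Z_{t_1}|\le3\eta\sqrt{\Lambda M^3d}+M^8\eta^2d\,\Lambda\le4M^{-17}\eta\Lambda .$$
The last step uses $\sqrt\Lambda\ge1/\eta\ge M^{25}d$. This is a contradiction, so the pair is not stuck on this event. ∎

## Appendix B Proof of Lemma 2.3

We use two published facts. First, for a log-concave probability measure, a nonzero polynomial $q$ of degree at most $j\in\{1,2\}$, and $p\ge2$,
$$\|q\|_p\le Cp^j\|q\|_2,\qquad\mathbb P(|q|\le\gamma\|q\|_2)\le C\gamma^{1/j}$$
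(Carbery and Wright, 2001, Theorems 7 and 8). Second, an isotropic log-concave density $\pi$ on $\mathbb R^n$ satisfies
$$\sup\pi\le C^n\,\pi(v)\qquad\text{whenever }|v|\le1/9$$
(Lovász and Vempala, 2007, Theorem 5.14).

Under Assumption 2.2, the first fact transfers from $\pi$ to $\mathcal D$ with $\|q\|_{L^2(\pi)}$ in place of $\|q\|_2$, at the cost of a factor $U$. The transferred inequalities show that $\|q\|_{L^2(\pi)}$ and $\|q\|_{L^2(\mathcal D)}$ agree up to constants. This proves (b) and the first part of (a). For the second part, let $B_j$ be the rows of $B$. Then
$$\|Bx\|_p^2\le\sum_j\|\langle B_j,x\rangle\|_p^2\le Cp^2|B|^2 .$$

For (c), we may assume $z\sim\pi$ and that $q$ is not constant. The polynomial $q$ depends only on the projection of $z$ onto a subspace of dimension $n\le k$. Marginals of isotropic log-concave distributions are isotropic and log-concave, so we may work in $\mathbb R^n$.

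Fix $v$ with $|v|\le1/9$, and put $z_t=(1-t)z+tv$. Log-concavity gives
$$\pi(z_t)\ge\pi(z)^{1-t}\pi(v)^t\ge C^{-nt}\pi(z).$$
For $0\le t\le1/(2n)$, the density of $z_t$ is therefore at most $(1-t)^{-n}C^{nt}\pi\le C\pi$. Hence $\|q(z_t)\|_2\le C\|q\|_2$ for these $t$.

The map $t\mapsto q(z_t)$ is a quadratic polynomial. Interpolating at $t=0,\frac1{4n},\frac1{2n}$ and evaluating at $t=1$ gives $|q(v)|\le Cn^2\|q\|_2$. Evaluating $q$ at $0$ and $\pm v$, for all such $v$, bounds its constant, linear and quadratic parts. Thus $\|A\|\le Ck^2\|q\|_2$. ∎

## References

- S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 1967.
- F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Stat.*, 2010.
- Y. Bai and J. D. Lee. Beyond linearization: On quadratic and higher-order approximation of wide neural networks. *ICLR*, 2020.
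- G. Braun and M. Imaizumi. Neuron block dynamics for XOR classification with zero-margin. arXiv:2602.00172, 2026.
- A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.
- A. Damian, J. D. Lee and M. Soltanolkotabi. Neural networks can learn representations with gradient descent. *COLT*, 2022.
- A. Damian, L. Pillaud-Vivien, J. D. Lee and J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- H. Daneshmand, J. Kohler, A. Lucchi and T. Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.
- I. Diakonikolas, D. M. Kane, V. Kontonis, S. Liu and N. Zarifis. Super non-singular decompositions of polynomials and their application to robustly learning low-degree PTFs. *STOC*, 2024.
- I. Diakonikolas, D. M. Kane and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
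- S. S. Du and J. D. Lee. On the power of over-parametrization in neural networks with quadratic activation. *ICML*, 2018.
- C. Fang, Z. Lin and T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- S. Frei, Y. Cao and Q. Gu. Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. *ICML*, 2021.
- S. Frei, N. S. Chatterji and P. L. Bartlett. Random feature amplification: Feature learning and generalization in neural networks. *JMLR*, 2023.
- R. Ge, F. Huang, C. Jin and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*, 2015.
- M. Glasgow. SGD finds then tunes features in two-layer neural networks with near-optimal sample complexity: A case study in the XOR problem. *ICLR*, 2024.
- B. Haeffele and R. Vidal. Global optimality in tensor factorization, deep learning, and beyond. arXiv:1506.07540, 2015.
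- W. Hu, Z. Li and D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*, 2020.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- Z. Ji, J. D. Li and M. Telgarsky. Early-stopped neural networks are consistent. *NeurIPS*, 2021.
- C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- Z. Shi, J. Wei and Y. Liang. Provable guarantees for neural networks via gradient feature learning. *NeurIPS*, 2023.
- H. Taheri, C. Thrampoulidis and A. Mazumdar. Sharper guarantees for learning neural network classifiers with gradient methods. arXiv:2410.10024, 2024.
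- J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 2011.
- C. Wei, J. D. Lee, Q. Liu and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.
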